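\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{Sequence Reconstruction from Short Reads\\ over Binary Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequence reconstruction problem, $N(n,d,t)$ is the largest number of common subsequences of length $m=n-t$ of two binary sequences of length $n$ at Levenshtein distance at least $d$. We prove that, as $m\to\infty$, it is at most $1+o(1)$ times the sum of the $t-d+1$ largest binomial coefficients $\binom mi$, uniformly in $n$ and $d$. For $n\geq 3m\log_2m$ we construct pairs that attain this bound asymptotically for every $d$. We then ask when $N(n,d,t)$ is exactly $2^m$, as it is in the examples of Wang, Fang, Li, and Fu with $d=3$, $t=4$ and $5\leq n\leq8$. For every $t\geq n/2$, we show that this happens for all $d\leq\max\{t/2,(8t-3n)/5\}-3$. This distance is optimal up to an additive constant when $t\leq 24n/47$ or $t\geq16n/21$, and up to $n/28+O(1)$ in between.
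\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Levenshtein's sequence reconstruction problem \cite{L1,L2}, a receiver must identify a codeword from several distinct noisy copies, called reads. Suppose that a binary code has length $n$ and minimum Levenshtein distance $d$, and that each read suffers $t$ deletions. The number of reads that suffices for every such code is one more than
\begin{equation*}
N(n,d,t)=\max\{|D_t(\x)\cap D_t(\y)|:\ \x,\y\in\{0,1\}^n,\ d_L(\x,\y)\geq d\},
\end{equation*}
where $D_t(\x)$ is the set of subsequences of $\x$ of length $n-t$.

Levenshtein found $N(n,1,t)$, and Gabrys and Yaakobi \cite{GY} found $N(n,2,t)$. For $d=2$ over larger alphabets, see \cite{WLF}. Pham, Goyal, and Kiah \cite{PGK} obtained the leading term for fixed $d$ and $t$, and Sun and Ge \cite{SG} sharpened their upper bound. Wang, Fang, Li, and Fu \cite{WFLF} proved that $N(n,3,4)=20n-166$ for $n\geq13$, and gave a lower bound on $N(n,3,t)$.

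Our starting point is the list of short extremal pairs in \cite[Appendix A]{WFLF}. It shows that $N(n,3,4)=2^{n-4}$ for $5\leq n\leq 8$. For instance, $01101001$ and $10010110$ are at distance $3$, yet each contains all sixteen sequences of length $4$. No number of reads separates them. This raises two questions about how far results like those of \cite{WFLF} can be improved by increasing the distance. How large must $d$ be before $N(n,d,t)$ falls below $2^{n-t}$ at all? How does it decrease afterwards?

In this paper, we answer both questions when the read length $m=n-t$ is small compared with $n$. For $n\geq 21m/5$, the value $2^m$ persists until $t-d$ drops to $3m/5+O(1)$. For $n\geq3m\log_2m$ and $m\to\infty$, the value is asymptotic, for every $d$, to the sum of the $t-d+1$ largest binomial coefficients of order $m$. At the other end, for $n/2\leq t\leq24n/47$, the value $2^m$ persists until $d=t/2+O(1)$. For $24n/47<t<16n/21$, our two bounds on this threshold differ by at most $n/28+O(1)$, and we do not close that gap.

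Section~\ref{sec2} fixes notation and states the results. Section~\ref{sec3} gives the constructions, and Section~\ref{sec4} the upper bounds. Section~\ref{sec5} ends with a conjecture. Three lemmas are proved in the appendices.

\section{Definitions and Preliminaries}\label{sec2}

All sequences are binary, $1\leq d\leq t<n$, and $m=n-t$. We write $\overline c=1-c$, $\x_{[i,j]}=x_i\cdots x_j$, and $\z\preceq\x$ if $\z$ is a subsequence of $\x$. Let $L(\x,\y)$ be the length of a longest common subsequence, so that $d_L(\x,\y)=n-L(\x,\y)$ for sequences of length $n$. Clearly
\begin{equation}\label{super}
L(\x\x',\y\y')\geq L(\x,\y)+L(\x',\y').
\end{equation}
If $\z\preceq\x$, the \emph{remainder} $\x/\z$ is obtained by removing the shortest prefix of $\x$ that contains $\z$. Otherwise it is undefined.

A sequence is \emph{$k$-universal} if it contains every sequence of length $k$ as a subsequence. A \emph{domino} is $01$ or $10$. Every $\x$ has an \emph{arch factorization} \cite{Heb}
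\begin{equation}\label{arch}
\x=(c_1^{\alpha_1}\overline{c_1})\cdots(c_r^{\alpha_r}\overline{c_r})\,c_{r+1}^{\alpha_{r+1}},\qquad \alpha_1,\dots,\alpha_r\geq1,\quad\alpha_{r+1}\geq0 .
\end{equation}
Each of the $r$ arches ends in a domino, and $\overline{c_1}\cdots\overline{c_{r+1}}\not\preceq\x$. Hence $\x$ is $k$-universal if and only if $k\leq r$, or equivalently, if and only if it has $k$ disjoint substrings that are dominoes.

We recall the closest known results for comparison.

\begin{theorem}[Pham, Goyal, and Kiah \cite{PGK}]
For fixed $d\leq t$, $N(n,d,t)=\binom{2d}{d}n^{t-d}/(t-d)!-O(n^{t-d-1})$. Moreover, $N(n,d,d)=\binom{2d}d$ for $n\geq4d-2$.
\end{theorem}

\begin{theorem}[Sun and Ge \cite{SG}]\label{thmSG}
$N(n,d,t)\leq\binom{2d}{d}\binom{n-d}{t-d}$.
\end{theorem}

When $d\geq m$, Theorem~\ref{thmSG} does not improve on the trivial bound $2^m$. Let $\Sigma(m,j)$ be the sum of the $j$ largest of $\binom m0,\dots,\binom mm$, with $\Sigma(m,j)=2^m$ for $j>m$. This is the quantity in Erd\H{o}s's extension of Sperner's theorem \cite{Erd}. Our first result is the following.

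\begin{theorem}\label{thmA}
For every $\varepsilon>0$ there is $m_0$ such that, whenever $m=n-t\geq m_0$,
\begin{equation*}
N(n,d,t)\leq(1+\varepsilon)\,\Sigma(m,t-d+1).
\end{equation*}
If also $n\geq3m\log_2m$, then $N(n,d,t)\geq(1-\varepsilon)\,\Sigma(m,t-d+1)$.
\end{theorem}

The equality $N(n,d,t)=2^m$ means that two $m$-universal sequences of length $n$ are at distance at least $d$, which requires $t\geq n/2$. For such $t$, let $d^*(n,t)$ be the largest $d$ with $N(n,d,t)=2^m$, and put
\begin{equation*}
F(n,t)=\max\Big\{\frac t2,\ \frac{8t-3n}5\Big\}=n-\min\Big\{\frac{n+m}2,\ \frac{8m}5\Big\}.
\end{equation*}

\begin{theorem}\label{thmB}
For $n/2\leq t<n$, we have $d^*(n,t)\geq F(n,t)-3$. There is an absolute constant $C$ such that
\begin{equation*}
d^*(n,t)\leq\begin{cases}F(n,t)+C,& t\leq 24n/47\ \text{ or }\ t\geq16n/21,\\ F(n,t)+n/28+C,&\text{otherwise.}\end{cases}
\end{equation*}
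The same upper bounds hold for $d_L(\x,\y)$ whenever $\x,\y\in\{0,1\}^n$ satisfy $D_t(\x)=D_t(\y)$.
\end{theorem}

\begin{remark}
We have $\Sigma(m,t-d+1)=2^m$ only for $t-d\geq m$, whereas $N(n,d,t)=2^m$ as soon as $t\geq n/2$ and $t-d\geq3m/5+3$. So the formula of Theorem~\ref{thmA} is not exact, however large $n$ is.
\end{remark}

\section{The lower bound}\label{sec3}

Since $\Sigma(m,1)\geq2^m/(2\sqrt m)$, the next lemma gives the lower bound in Theorem~\ref{thmA}.

\begin{lemma}
If $m\geq16$ and $n\geq3m\log_2m$, then $N(n,d,t)\geq\Sigma(m,t-d+1)-2^m/m$.
\end{lemma}
\begin{proof}
Let $s=t-d$. As $N$ is nonincreasing in $d$, we may assume $s\leq m$. Put $p=\lceil(m+s)/2\rceil$, $q=\lfloor(m+s)/2\rfloor$, $K=\lceil2\log_2m\rceil$, and
\begin{equation*}
\x=(0^K1)^p\,0^{\,n-(K+1)p},\qquad \y=(1^K0)^q\,1^{\,n-(K+1)q}.
\end{equation*}
Both final runs have length at least $K$. A common subsequence has at most $p$ ones and $q$ zeros, so $L(\x,\y)\leq m+s=n-d$. Exactly $\Sigma(m,s+1)$ sequences of length $m$ have at most $p$ ones and $q$ zeros. Each of them is a common subsequence unless it has a run longer than $K$, and at most $m2^{m-K}\leq2^m/m$ sequences have such a run.
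\end{proof}

For Theorem~\ref{thmB} we use three infinite concatenations of dominoes,
\begin{equation*}
\ba=(10)^\infty,\qquad\bb=(0110)^\infty,\qquad\bc=(01011010)^\infty,
\end{equation*}
whose prefixes of length $k$ are denoted by $\ba_k,\bb_k,\bc_k$. The symbols in positions $i$ and $i+1$ are never equal in $\ba$. They are equal in $\bb$ exactly when $2\mid i$, and in $\bc$ exactly when $4\mid i$.

\begin{lemma}
For all substrings $\ba',\bb',\bc'$ of $\ba,\bb,\bc$,
\begin{equation}\label{abc}
L(\ba',\bb')\leq\frac{|\ba'|}2+\frac{|\bb'|}4+1,\qquad L(\bc',\bb')\leq\frac{|\bc'|}4+\frac{|\bb'|}2+1 .
\end{equation}
\end{lemma}
\begin{proof}
List the matched positions $(i,j)$ of a common subsequence, indexed in $\ba$ and $\bb$. From one match to the next, $2i+j$ increases by at least $3$, with equality only if the next match is $(i+1,j+1)$. If $4\mid2i+j$, then $j$ is even, so $(i,j)$ and $(i+1,j+1)$ are not both matches. Thus $\lfloor(2i+j)/4\rfloor$ increases strictly. Its total increase is at most $(2|\ba'|+|\bb'|)/4$, because that of $2i+j$ is at most $2|\ba'|+|\bb'|-3$.

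For $\bc$ and $\bb$, use $i+2j+2$ instead. If this is divisible by $4$, then exactly one of $4\mid i$ and $2\mid j$ holds, and the same argument applies.
\end{proof}

The next lemma gives $d^*(n,t)\geq F(n,t)-3$. Its first pair, and the run count used for it, adapt the construction of \cite{PGK}.

\begin{lemma}
Let $n\geq2m$. There is a pair of $m$-universal sequences of length $n$ with $L\leq(n+m)/2$, and there is one with $L\leq8m/5+3$.
\end{lemma}
\begin{proof}
First let $\x=\ba_n$, and let $\y$ be $\bb_{2m}$ followed by $n-2m$ copies of its last symbol. Let $\z$ be a common subsequence, and let $0\z$ have $r$ changes of symbol. Then $\z\preceq\y$ gives $r\leq m$, and $\z\preceq\x$ gives $2|\z|-r\leq n$. So $|\z|\leq(n+m)/2$.

For the second pair, let $p=\lceil3m/5\rceil$ and
\begin{equation*}
\x=\ba_{2p}\,\bc_{2m-2p}\,0^{n-2m},\qquad\y=\bb_{2m}\,1^{n-2m}.
\end{equation*}
Taking convex combinations of \eqref{abc} with $L(\ba',\bb')\leq|\bb'|$ and $L(\bc',\bb')\leq|\bc'|$, we get
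\begin{equation}\label{mix}
L(\ba',\bb')\leq\frac{|\ba'|}3+\frac{|\bb'|}2+\frac23,\qquad
L(\ba',\bb')\leq\frac{4|\ba'|}9+\frac{|\bb'|}3+\frac89,\qquad
L(\bc',\bb')\leq\frac{|\bc'|}2+\frac{|\bb'|}3+\frac23 .
\end{equation}
Also, $j$ consecutive symbols of a concatenation of dominoes include at most $j/2+1$ copies of either symbol. Fix embeddings of a common subsequence $\z$.

\textbf{Case 1:} The tail $1^{n-2m}$ is not used. Cut $\bb_{2m}$ into three substrings, of lengths $j_1,j_2,j_3$, that face the three parts of $\x$. By \eqref{mix} and \eqref{abc},
\begin{equation*}
|\z|\leq\Big(\frac{2p}3+\frac{j_1}2+\frac23\Big)+\Big(\frac{m-p}2+\frac{j_2}2+1\Big)+\Big(\frac{j_3}2+1\Big)=\frac{3m}2+\frac p6+\frac83 .
\end{equation*}

\textbf{Case 2:} The tail $1^{n-2m}$ is used. Then $\z$ ends in $1$, so the tail of $\x$ is not used. Let $\bb_{2m}$ face $\x_{[1,i]}$, where $i\leq2m$. The tail of $\y$ contributes at most $(2m-i)/2+1$. If $i\leq2p$, then \eqref{abc} gives $|\z|\leq3m/2+2$. Otherwise \eqref{mix} gives, for some $j_1+j_2=2m$,
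\begin{equation*}
|\z|\leq\Big(\frac{8p}9+\frac{j_1}3+\frac89\Big)+\Big(\frac{i-2p}2+\frac{j_2}3+\frac23\Big)+\Big(\frac{2m-i}2+1\Big)=\frac{5m}3-\frac p9+\frac{23}9 .
\end{equation*}
All three bounds are at most $8m/5+3$.
\end{proof}

\section{The upper bound}\label{sec4}

\subsection{The proof of Theorem~\ref{thmA}}

Let $\z=z_1z_2\cdots$ consist of independent uniform bits. For a finite sequence $\w$, let $X(\w)$ be the largest $k$ with $\z_{[1,k]}\preceq\w$, and let $f(\w)=\E X(\w)$. For a pair $\x,\y$, write $X=X(\x)$ and $Y=X(\y)$. Then
\begin{equation}\label{prob}
2^{-m}|D_t(\x)\cap D_t(\y)|=\Pr(X\geq m,\ Y\geq m),\qquad \min\{X,Y\}\leq L(\x,\y).
\end{equation}
We will show that, for a pair violating the theorem, $X$ and $Y$ have opposite Gaussian fluctuations. This takes three lemmas.

\begin{lemma}\label{smooth}
For every $\w$ and all $i,j\geq1$,
\begin{equation*}
\Pr(X(\w)=i)\leq\frac2{\sqrt i},\qquad|\Pr(X(\w)=i+j)-\Pr(X(\w)=i+j+1)|\leq\frac4{\sqrt{ij}} .
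\end{equation*}
\end{lemma}
\begin{proof}
Let $I_0=0$, and let $I_h$ be the position of $z_h$ in the leftmost embedding of $\z$ into $\w\ba$. Call step $h$ a \emph{jump} if $I_h>I_{h-1}+1$. Given the past, this has probability $1/2$. Let $A$ count the jumps among the steps $h\leq i$. Let $B$ count the steps $h\leq i$ that are not jumps and have $z_{h+1}\neq z_h$.

Inserting $\overline{z_h}$ before a jump $z_h$ does not change where the embedding ends. This is a bijection from sequences of length $i$ with a marked step counted by $A$ to sequences of length $i+1$ with a marked step counted by $B$. So for every function $\phi$ with values in $[0,1]$,
\begin{equation*}
\E[A\phi(I_i)]=2\E[B\phi(I_{i+1})].
\end{equation*}
Here $\E A=i/2$ and $\operatorname{Var}A=i/4$. The summand of $B$ at $h$ has mean $1/4$ given $\z_{[1,h-1]}$, so nonadjacent summands are uncorrelated. Hence $\E B=i/4$ and $\operatorname{Var}B\leq9i/16$. Since $\operatorname{Var}\phi\leq1/4$, the Cauchy--Schwarz inequality gives
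\begin{equation*}
\frac i2\,|\E\phi(I_i)-\E\phi(I_{i+1})|\leq\frac{\sqrt i}4+\frac{3\sqrt i}4=\sqrt i .
\end{equation*}
Put $\phi(p)=0$ for $p>|\w|$. For $p\leq|\w|$, the choice $\phi(p)=1$ proves the first claim. The choice $\phi(p)=\frac{\sqrt j}2\Pr(X(\w_{[p+1,|\w|]})=j)$ then proves the second.
\end{proof}

\begin{lemma}\label{mart}
Let $W_k=\E[X(\w)\mid\z_{[1,k]}]$. Then $X(\w)\geq k$ if and only if $W_k\geq k$. Moreover,
\begin{equation*}
W_k=f(\w)+\sum_{i=1}^k\Delta_i(1-2z_i),
\end{equation*}
where $\Delta_i$ depends only on $\z_{[1,i-1]}$ and $|\Delta_i|\leq1$. If $\w/\z_{[1,i-1]}$ begins with $c^K$, then $|\Delta_i-(-1)^c|\leq2^{1-K}$.
\end{lemma}
\begin{proof}
The prefix $\z_{[1,k]}$ decides whether $X(\w)\geq k$, which gives the equivalence. The expansion holds because $W_k$ is a martingale. If $\w/\z_{[1,i-1]}$ is undefined or empty, then $\Delta_i=0$. Otherwise this remainder is $c^\alpha\overline c\,\w'$ or $c^\alpha$ with $\alpha\geq1$, and $2(-1)^c\Delta_i$ equals, respectively,
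\begin{equation*}
\delta_\alpha=f(c^{\alpha-1}\overline c\,\w')-f(\w')\qquad\text{or}\qquad\delta_\alpha=f(c^{\alpha-1})+1 .
\end{equation*}
In both cases, conditioning on the first random bit gives $\delta_{\alpha+1}=1+\delta_\alpha/2$. As $f$ is monotone under $\preceq$, we have $0\leq\delta_1\leq\delta_2$, and so $\delta_1\leq2$. Therefore $0\leq2-\delta_\alpha\leq2^{2-\alpha}$.
\end{proof}

\begin{lemma}\label{struct}
Consider pairs $\x,\y$ with $m\to\infty$ such that $\x$ has at most $3m$ ones, $\y$ has at most $3m$ zeros, and $L(\x,\y)\leq m+o(m)$. Suppose that $\Pr(\min\{X,Y\}<m')\to0$, where $m'=m-\lceil m^{4/5}\rceil$. Then, for each fixed $K$, the expected number of $k<m$ such that $\x/\z_{[1,k]}$ begins with $0^K$ and $\y/\z_{[1,k]}$ begins with $1^K$ is $m-o(m)$.
\end{lemma}

Appendix~\ref{appA} contains the proof.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmA}]
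Suppose it fails. Then there are $\varepsilon>0$ and pairs $\x,\y$, with $m\to\infty$ and $s=t-d$, such that $L(\x,\y)\leq m+s$ and
\begin{equation}\label{contra}
P:=\Pr(X\geq m,\ Y\geq m)>(1+\varepsilon)2^{-m}\Sigma(m,s+1).
\end{equation}
As $P\leq1$, we have $s=O(\sqrt m)$.

We check the hypotheses of Lemma~\ref{struct}. One of $\x,\y$ has at most $m+s$ ones, and one has at most $m+s$ zeros. If $n>3m$ and $m$ is large, these are different sequences. So, for any $n$, we may assume that $\x$ has at most $3m$ ones and $\y$ has at most $3m$ zeros. Since $P\geq1/(2\sqrt m)$ and $\operatorname{Var}W_k\leq k$, Lemma~\ref{mart} and Chebyshev's inequality give $f(\x),f(\y)\geq m-2m^{3/4}$. A second use of Chebyshev's inequality gives $\Pr(\min\{X,Y\}<m')\to0$.

Pass to a subsequence on which
\begin{equation*}
\frac s{\sqrt m}\to\theta\in[0,\infty),\qquad\frac{f(\x)-m}{\sqrt m}\to\alpha,\qquad\frac{f(\y)-m}{\sqrt m}\to\beta,
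\end{equation*}
with $\alpha,\beta\in[-\infty,\infty]$. Fix $\gamma\geq0$, and let $k=m+\lfloor\gamma\sqrt m\rfloor$ and $S=\sum_{i\leq m}(1-2z_i)$. For $\x$, Lemmas~\ref{mart} and \ref{struct}, with $K$ arbitrarily large, show that
\begin{equation*}
\E(W_k-f(\x)-S)^2\leq\sum_{i\leq m}\E(\Delta_i-1)^2+(k-m)=o(m).
\end{equation*}
The same holds for $\y$ with $-S$ in place of $S$. Let $G$ be a standard normal variable. By the central limit theorem for $S$,
\begin{gather}
\Pr(X\geq k)\to\Pr(G\geq\gamma-\alpha),\qquad\Pr(Y\geq k)\to\Pr(G\leq\beta-\gamma),\label{clt1}\\
\Pr(X\geq k,\ Y\geq k)\to\Pr(\gamma-\alpha\leq G\leq\beta-\gamma).\label{clt2}
\end{gather}

\textbf{Case 1:} $\theta>0$. By \eqref{prob}, the limit in \eqref{clt2} is zero for every $\gamma>\theta$. So the set of real numbers in $[-\alpha,\beta]$ is empty or has length at most $2\theta$. Taking $\gamma=0$ gives
\begin{equation*}
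\lim P\leq\Pr(|G|\leq\theta)=\lim2^{-m}\Sigma(m,s+1),
\end{equation*}
contrary to \eqref{contra}.

\textbf{Case 2:} $\theta=0$. Let $\gamma>0$. By \eqref{clt1}, $\Pr(m\leq X<k)\leq\gamma/\sqrt{2\pi}+o(1)$. So some $j\in[m,k)$ has $\Pr(X=j)\leq(1+o(1))/\sqrt{2\pi m}$. By Lemma~\ref{smooth}, the values of $\Pr(X=j)$ on $[m,k)$ differ by $O(\gamma/\sqrt m)$. The same is true of $Y$. Since $\gamma$ is arbitrary, \eqref{prob} yields
\begin{equation*}
P\leq\sum_{j=m}^{m+s}\big(\Pr(X=j)+\Pr(Y=j)\big)\leq(1+o(1))\frac{2(s+1)}{\sqrt{2\pi m}}=(1+o(1))2^{-m}\Sigma(m,s+1).
\end{equation*}
This again contradicts \eqref{contra}.
\end{proof}

\subsection{The proof of Theorem~\ref{thmB}}

In this subsection all implied constants are absolute. A \emph{walk} is a sequence of points of $\mathbb Z_{\geq0}^2$ that starts at $(0,0)$ and has steps of length $O(1)$. The constant $8/5$ comes from the next lemma. Roughly, it says that two concatenations of dominoes can always be aligned with two matches for each skipped symbol, provided that they may be consumed at different speeds.

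\begin{lemma}\label{good}
Let $\bu,\bv$ be infinite concatenations of dominoes. There is an infinite walk of points $(k,l)$ along which $k\to\infty$, $k$ increases by at most $5$ in each step, and $L=L(\bu_{[1,2k]},\bv_{[1,2l]})$ satisfies
\begin{equation*}
5L\geq4(k+l)-2,\qquad2L\geq2k+l .
\end{equation*}
\end{lemma}

Appendix~\ref{appB} contains the proof. We next allow extra symbols, called \emph{singles}, between the dominoes.

\begin{lemma}\label{walk}
Let $\w$ be a concatenation of $m$ dominoes and $\sigma$ singles, and let $k(i)$ count those dominoes that lie inside $\w_{[1,i]}$. Let $\bv$ be an infinite concatenation of dominoes. There is a walk of points $(i,l)$, ending with $i=|\w|$, along which $L=L(\w_{[1,i]},\bv_{[1,2l]})$ satisfies
\begin{equation}\label{inv}
5L\geq4(k(i)+l)-\Lambda-10,\qquad2L\geq i+l,
\end{equation}
with $\Lambda=9\sigma$. We may take $\Lambda=0$ if $\w=\w'\w''$, where $\w'$ has no singles and every initial list of pieces of $\w''$ has at least twice as many singles as dominoes.
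\end{lemma}
\begin{proof}
We build common subsequences by \eqref{super}, and call $5L-4(k(i)+l)$ the score. A \emph{simple move} matches the next symbol of $\w$ inside the next domino of $\bv$. It adds one to each of $i$, $l$ and our lower bound on $L$, so it preserves $2L\geq i+l$. A simple move over a single gains $1$ in score. The two simple moves over a domino gain $1$ and then lose $3$.

To cross a block of consecutive dominoes of $\w$, extend it arbitrarily and apply Lemma~\ref{good} to it and the unused part of $\bv$. Follow that walk until just before it first leaves the block. At most four dominoes remain, and we cross them by simple moves. This preserves $2L\geq i+l$, and the loss in score within the block never exceeds $2+8=10$.

At most $j+1$ blocks are entered by the time $j$ singles have been crossed. So the total loss never exceeds $10(j+1)-j\leq9\sigma+10$. For the last claim, cross $\w'$ as one block and use simple moves throughout $\w''$.
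\end{proof}

\begin{theorem}\label{lcs}
Let $\x,\y$ be $m$-universal sequences of length $n$. For each integer $0\leq\sigma\leq n-2m$,
\begin{equation*}
L(\x,\y)\geq\min\Big\{\frac{3m+\sigma}2,\ \frac{8m-9\sigma}5\Big\}-O(1).
\end{equation*}
If $n\geq21m/5$, then $L(\x,\y)\geq8m/5-O(1)$.
\end{theorem}
\begin{proof}
Write each of $\x,\y$ as a concatenation of $m$ dominoes and $n-2m$ singles. For the first claim, obtain $\w$ from $\x$ by keeping the dominoes and any $\sigma$ singles, and let $\Lambda=9\sigma$.

For the second claim, give weight $1$ to each single and $-2$ to each domino. Cut $\x$ between pieces where the prefix has least weight, and obtain $\w$ by deleting the singles before the cut. The suffix has weight at least $n-4m\geq m/5$, so $\w$ has at least $\sigma:=m/5$ singles. Lemma~\ref{walk} applies with $\Lambda=0$.

In either case, it suffices to prove
\begin{equation}\label{goal}
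L(\x,\y)\geq\min\{(3m+\sigma)/2,\ (8m-\Lambda)/5\}-O(1).
\end{equation}
Apply Lemma~\ref{walk} to $\w$ and a sequence $\bv$ that begins with the $m$ dominoes of $\y$.

Suppose first that $l<m$ along the whole walk. The quantity $g=(|\w|-i)-(m-l)$ starts positive and ends negative, so $-O(1)\leq g\leq0$ at some point. From that point, each remaining symbol of $\w$ can be matched in its own domino of $\y$. Hence
\begin{equation*}
L(\x,\y)\geq\frac{i+l}2+|\w|-i=\frac{|\w|+m+g}2\geq\frac{3m+\sigma}2-O(1),
\end{equation*}
and \eqref{goal} holds.

Otherwise, the polygonal line through the points $(k(i),l)$ reaches the top side of the square $[0,m]^2$. Let $\Gamma_1$ be its part up to that moment. Exchange the roles of $\x$ and $\y$, still using the first coordinate for $\x$. Then either \eqref{goal} holds, or we get a similar line $\Gamma_2$ from $(0,0)$ to the right side.

Now apply Lemma~\ref{good} to the dominoes of $\x$ and $\y$ read backwards, extended arbitrarily. This gives a polygonal line $\Gamma$ in the square from $(m,m)$ to the left or bottom side. A curve in a square that joins the left and right sides meets every curve that joins the top and bottom. So $\Gamma$ meets $\Gamma_1$ if it ends on the left side, and it meets $\Gamma_2$ if it ends on the bottom side.

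Let $(k,l)$ be a common point. It is within $O(1)$ of a vertex of each line. By \eqref{inv}, a common subsequence of length at least $(4(k+l)-\Lambda)/5-O(1)$ ends before domino $k+O(1)$ of $\x$ and domino $l+O(1)$ of $\y$. By Lemma~\ref{good}, one of length at least $4(2m-k-l)/5-O(1)$ begins after dominoes $k-O(1)$ and $l-O(1)$. Discard $O(1)$ symbols and concatenate. This gives $L(\x,\y)\geq(8m-\Lambda)/5-O(1)$, proving \eqref{goal}.
\end{proof}

The last lemma treats equal balls that are not all of $\{0,1\}^m$. It is proved in Appendix~\ref{appC}.

\begin{lemma}\label{simon}
If distinct $\x,\y\in\{0,1\}^n$ satisfy $D_t(\x)=D_t(\y)\neq\{0,1\}^m$, then $L(\x,\y)\geq2m-2$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thmB}]
Let $\x\neq\y$ and $D_t(\x)=D_t(\y)$. If the sequences are not $m$-universal, Lemma~\ref{simon} gives $d_L(\x,\y)\leq F(n,t)+2$. If they are, we apply Theorem~\ref{lcs}.
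\begin{itemize}
\item If $t\leq24n/47$, then $\sigma=n-2m$ is at most $m/23$, and we get $L(\x,\y)\geq(n+m)/2-O(1)$.
\item If $t\geq16n/21$, then $n\geq21m/5$, and we get $L(\x,\y)\geq8m/5-O(1)$.
\item Otherwise $\sigma=\lfloor m/23\rfloor$ gives $L(\x,\y)\geq35m/23-O(1)$. The difference $\min\{(n+m)/2,8m/5\}-35m/23$ is largest at $m=5n/11$, where it equals $9n/253<n/28$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}\label{sec5}

We determined $N(n,d,t)$ asymptotically for every $d$ when $m=n-t\to\infty$ and $n\geq3m\log_2m$. We also located the largest $d$ with $N(n,d,t)=2^m$ up to an additive constant, for $n/2\leq t\leq24n/47$ and for $t\geq16n/21$. The range in between remains open. It would be settled if Lemma~\ref{walk} held with $\Lambda=O(1)$ for every $\w$. We expect that our two constructions are optimal throughout, with a transition at $t=6n/11$.

\begin{conjecture}
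For all $n/2\leq t<n$, $d^*(n,t)=\max\{t/2,(8t-3n)/5\}+O(1)$.
\end{conjecture}

\appendices

\section{Proof of Lemma~\ref{struct}}\label{appA}

For a set $\mathcal A$ of finite sequences, depending on $m$, define its density by
\begin{equation*}
\rho(\mathcal A)=\limsup_{m\to\infty}\frac1m\sum_{k<m}\Pr(\z_{[1,k]}\in\mathcal A).
\end{equation*}
``Almost all'' means outside a set of density zero. For each fixed sequence $\be$,
\begin{equation}\label{ext}
\rho(\{\w:\w\be\in\mathcal A\})\leq2^{|\be|}\rho(\mathcal A).
\end{equation}
Call $\w$ \emph{split} if $\x/\w$ and $\y/\w$ are defined, nonempty, and begin with different symbols.

\textbf{Step 1: Almost all $\w$ are split.} Let $J$ count the $k<m'$ for which both remainders of $\z_{[1,k]}$ begin with $\overline{z_{k+1}}$. If $\min\{X,Y\}\geq m'$, these symbols can be inserted into $\z_{[1,m']}$ to give a common subsequence. Then $J\leq L(\x,\y)-m'=o(m)$. Hence $\E J=o(m)$. The expected number of $k<m'$ at which the remainders begin with the same symbol is $2\E J$. An empty or undefined remainder at some $k<m'$ forces $\min\{X,Y\}<m'$, which has probability $o(1)$.

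\textbf{Step 2: The set $\mathcal L_K$ of those $\w$ for which $\y/\w$ begins with $0^K$ has density at most $6/K$.} There are at most $3m/K$ runs of zeros of length at least $K$ in $\y$. Whenever the remainder begins in such a run, the embedding leaves that run for good with probability at least $1/2$. So each run accounts for at most two values of $k$ in expectation.

\textbf{Step 3: The set $\mathcal R$ of those $\w$ that end in $0$ and for which $\y/\w$ begins with $0$ has density zero.} Fix $K\geq4$. Consider $\w$ such that all its extensions by at most $2K+5$ symbols are split and $\w1010\notin\mathcal L_K$. By \eqref{ext} and Steps 1 and 2, the other $\w$ have density at most $96/K$.

Number the runs of zeros of $\x$ and $\y$ so that the leftmost embeddings of $\w(10)^j$ end at the first symbol of run $j$. Let $r_j$ and $r_j'$ be their lengths in $\x$ and $\y$. As $\w(10)^j$ is split, exactly one of $r_j,r'_j$ equals $1$, for $1\leq j\leq K+2$.

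Suppose $r_1'=1$, and let $2\leq j\leq K+1$. The embeddings of $\w100(10)^{j-1}$ end at the first symbols of run $j$ of $\x$ and run $j+1$ of $\y$. So exactly one of $r_j,r'_{j+1}$ equals $1$. If $r_1=1$, the same holds for $r_{j+1},r'_j$. In either case,
\begin{equation*}
r_2=\dots=r_{K+2}=1\qquad\text{or}\qquad r'_2=\dots=r'_{K+2}=1 .
\end{equation*}
Under the first alternative, $\x/(\w1010\,0^j)$ begins with $1$ for $0\leq j<K$. Then $\y/(\w1010\,0^j)$ begins with $0$ for all these $j$, which gives $\w1010\in\mathcal L_K$. So the second alternative holds.

Let $\be$ have length $K$, end in $0$, and satisfy $1010\preceq\be$. Since also $\be\preceq(10)^K$, the embedding of $\w\be$ into $\y$ ends in one of the runs $2,\dots,K$. These have length one, so $\w\be\notin\mathcal R$. Therefore $\rho(\mathcal R)\leq96/K+\Pr(1010\not\preceq\z_{[1,K]})$, which tends to zero as $K\to\infty$.

\textbf{Step 4.} By symmetry, those $\w$ that end in $1$ and for which $\x/\w$ begins with $1$ also have density zero. With Steps 1 and 3, it follows that for almost all $\w$, $\x/\w$ begins with $0$ and $\y/\w$ begins with $1$. By \eqref{ext}, for almost all $\w$ this also holds for every $\w0^j$ and $\w1^j$ with $j<K$. This proves the lemma.\hfill$\square$

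\section{Proof of Lemma~\ref{good}}\label{appB}

Let $U_1,U_2,\dots$ and $V_1,V_2,\dots$ be the dominoes of $\bu$ and $\bv$, and put $U_0=V_0=01$. Let $p_k=0$ if $U_{k+1}=U_k$ and $p_k=1$ otherwise. Define $q_l$ from $\bv$ in the same way. Put
\begin{equation*}
h(i,j)=5L(\bu_{[1,i]},\bv_{[1,j]})-2i-2j .
\end{equation*}
We use two kinds of claims at a point $(k,l)$:
\begin{itemize}
\item $\sP_s$: $U_k=V_l$ and $h(2k,2l)\geq s$;
\item $\sQ_s$: $k,l\geq1$, $U_k\neq V_l$, $h(2k-1,2l)\geq s$ and $h(2k,2l-1)\geq s$.
\end{itemize}
Relative to a \emph{base point} $(k,l)$, and for bit strings $\alpha,\beta$, the notation $\sP_s(\alpha|\beta)$ means that $\sP_s$ holds at $(k-|\alpha|,l-|\beta|)$, with $\alpha=p_{k-|\alpha|}\cdots p_{k-1}$ and $\beta=q_{l-|\beta|}\cdots q_{l-1}$. We read $\sQ_s(\alpha|\beta)$ in the same way, and a dot denotes the empty string. For $e\in\{0,1\}$ and $r\in\{0,1,2\}$, the following rules hold:
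\begin{align*}
R_1:\ &\sP_s(e\alpha|e\beta)\Rightarrow\sP_{s+2}(\alpha|\beta),&
R_2:\ &\sP_s(e\alpha|\overline e\beta)\Rightarrow\sQ_{s-1}(\alpha|\beta),\\
R_3:\ &\sQ_s(0\alpha|0\beta)\Rightarrow\sQ_{s+2}(\alpha|\beta),&
T_r:\ &\sQ_s(1\alpha|0^r\beta)\Rightarrow\sP_{s+r-1}(\alpha|\beta).
\end{align*}
So does the \emph{mirror image} $T_r^*$ of $T_r$, in which $\bu$ and $\bv$ are exchanged.

To verify the rules, let the premise hold at $(k,l)$ and use \eqref{super}. In $R_1$ the next dominoes are equal, and matching them adds $10-8$ to $h$. In $R_2$ the first symbol of either next domino is matched in the other, which adds $5-6$. For the other rules, assume by symmetry that $U_k=01$ and $V_l=10$. In $R_3$, the next two symbols of $\bu$ and $\bv$ agree after both $(2k-1,2l)$ and $(2k,2l-1)$. In $T_r$ we have $U_{k+1}=V_l=\dots=V_{l+r}=10$. For $r=0$, start at $(2k,2l-1)$ and use $L(10,0)=1$. For $r=1,2$, start at $(2k-1,2l)$ and use $L(110,10)=2$ and $L(110,1010)=3$.

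\begin{table}[ht]
\centering
\caption{States and transitions. For states 1--6, the mirror images of the rows are also used.}\label{tab}
\begin{tabular}{clllc}
\toprule
State&Claims&Next bits&Rules&New state\\
\midrule
1&$\sP_0(\cdot|\cdot)$&$(e|e)$&$R_1$&1\\
&&$(e|\overline e)$&$R_2$&2\\
\midrule
2&$\sQ_{-1}(\cdot|\cdot)$&$(0|0)$&$R_3$&2\\
&&$(1|1)$&$T_0$ and, separately, $T_0^*$&3\\
&&$(10|0)$&$T_0,R_1$&1\\
&&$(1|00)$&$T_2$&1\\
&&$(11|01)$&$T_1,R_1$&1\\
\midrule
3&$\sP_{-2}(\cdot|1)$; $\sP_{-2}(1|\cdot)$&$(1|\cdot)$&$R_1$; --&1\\
&&$(0|0)$&$R_2$; $R_2$&4\\
\midrule
4&$\sQ_{-3}(\cdot|0)$; $\sQ_{-3}(0|\cdot)$&$(0|\cdot)$&$R_3$; --&2\\
&&$(11|11)$&$T_1,R_1$; $T_1^*,R_1$&3\\
&&$(10|10)$&$T_0,R_1$; $T_0^*,R_1$&5\\
&&$(11|10)$&$T_1,R_1$; $T_0^*,R_1$&7\\
\midrule
5&$\sP_{-2}(\cdot|10)$; $\sP_{-2}(10|\cdot)$&$(1|\cdot)$&$R_1$; --&1\\
&&$(0|0)$&$R_2$; $R_2$&6\\
\midrule
6&$\sQ_{-3}(\cdot|00)$; $\sQ_{-3}(00|\cdot)$&$(0|\cdot)$&$R_3$; --&2\\
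&&$(1|1)$&$T_2$; $T_2^*$&3\\
\midrule
7&$\sP_{-1}(\cdot|0)$; $\sP_{-2}(11|\cdot)$&$(0|\cdot)$&$R_1$; --&1\\
&&$(\cdot|1)$&--; $R_1$&1\\
&&$(1|0)$&$R_2$; $R_2$&8\\
\midrule
8&$\sQ_{-2}(\cdot|0)$; $\sQ_{-3}(11|\cdot)$&$(0|\cdot)$&$R_3$; --&2\\
&&$(10|0)$&$T_1,R_1$; --&1\\
&&$(10|1)$&$T_0,R_1$; $T_0,R_1$&9\\
&&$(1|00)$&$T_2$; $T_2$&7\\
&&$(11|01)$&$T_2,R_1$; --&1\\
&&$(11|1)$&$T_1,R_1$; --&1\\
\midrule
9&$\sP_{-1}(\cdot|1)$; $\sP_{-2}(10|\cdot)$&$(1|\cdot)$&$R_1$; --&1\\
&&$(\cdot|1)$&--; $R_1$&1\\
&&$(0|0)$&$R_2$; $R_2$&10\\
\midrule
10&$\sQ_{-2}(\cdot|0)$; $\sQ_{-3}(00|\cdot)$&$(0|\cdot)$&$R_3$; --&2\\
&&$(\cdot|0)$&--; $R_3$&2\\
&&$(1|1)$&$T_1$; $T_2^*$&3\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists ten states, each consisting of one or two claims relative to a base point $(k,l)$. Their mirror images are also states. A row applies if its next bits are prefixes of $p_kp_{k+1}\cdots$ and $q_lq_{l+1}\cdots$. We then advance the base point past these bits, which appends them to each claim, and apply the listed rules from left to right. A semicolon separates the rules for the two claims, and a dash discards a claim. The result implies the new state. If that state is 1 or 2, we move the base point back over any unused bits.

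For example, in state 8 with next bits $(10|1)$,
\begin{equation*}
\sQ_{-2}(10|01)\Rightarrow\sP_{-3}(0|01)\Rightarrow\sP_{-1}(\cdot|1),\qquad
\sQ_{-3}(1110|1)\Rightarrow\sP_{-4}(110|1)\Rightarrow\sP_{-2}(10|\cdot),
\end{equation*}
which is state 9.

In every state, the rows cover all continuations. State 1 holds at $(0,0)$, so we obtain an infinite sequence of states. Each rule increases the coordinate sum of the point where the claim holds. Hence $k+l\to\infty$ for the base points, and they move by bounded steps.

Call $(k,l)$ \emph{good} if $h(2k,2l)\geq-2$ and $3l\geq2k$. The first condition is $5L\geq4(k+l)-2$. Together they give $5(2L-2k-l)\geq3l-2k-4\geq-4$, so $2L\geq2k+l$ by integrality. Using $h(i,j)\leq3j-2i$, we find good points near the base point $(k,l)$ as follows.
\begin{itemize}
\item In state 1, $(k,l)$ is good.
\item In state 2, $h(2k-1,2l)\geq-1$ gives $3(l+1)\geq2k$. Matching $u_{2k}$ in $V_{l+1}$ gives $h(2k,2l+2)\geq-2$. So $(k,l+1)$ is good.
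\item In states 3, 5, 7, 9 and their mirror images, $\sP_{-2}$ holds at $(k,l-r)$ and $(k-r',l)$ for some $r,r'\in\{1,2\}$. The first gives $3(l-r)\geq2k-1$, so $(k-r',l)$ is good.
\end{itemize}
The other states never occur twice in a row, and they are entered by reading one bit on each side. So between consecutive states with a good point, the first coordinate of the base point increases by at most $3$, and that of the good point by at most $5$. Finally, $h(2k,2l)\leq6k-4l$, so $k+l\to\infty$ forces $k\to\infty$ along the good points. They form the required walk.\hfill$\square$

\section{Proof of Lemma~\ref{simon}}\label{appC}

Write $\bu\sim_k\bv$ if $\bu$ and $\bv$ have the same subsequences of length at most $k$. This is Simon's congruence \cite{Sim}. Its binary classes are described in \cite{FHHN}, and we rederive the part of that description that we need. Note that $\bu\sim_k\bv$ implies $\bu/\w\sim_{k-|\w|}\bv/\w$ whenever $\w\preceq\bu$ and $|\w|\leq k$.

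First, if $0\bu\sim_k1\bv$, then both are $k$-universal. Otherwise, by symmetry, a shortest missing sequence has the form $0\w$ with $|\w|<k$. Then $\w\preceq0\bu$ but $\w\not\preceq\bu$, so $\w$ begins with $0$. Hence $\w\preceq\bv$, and $1\w$ is a subsequence of $1\bv$ and thus of $0\bu$. This gives $\w\preceq\bu$, a contradiction.

Now $\x\sim_m\y$, and both have the same number $r<m$ of arches in \eqref{arch}. For $i\leq r+1$, let $\x^{(i)},\y^{(i)}$ be what is left after the first $i-1$ arches. They are congruent under $\sim_{m-i+1}$ and are not $(m-i+1)$-universal. So they are both empty or begin with the same symbol. Thus the two factorizations have the same symbols $c_i$, with exponents $\alpha_i$ and $\beta_i$, say.

We claim that $\alpha_i<\beta_i$ implies $\alpha_i\geq m-r$. For $i=r+1$ this is immediate from $\x^{(i)}\sim_{m-r}\y^{(i)}$. Suppose $i\leq r$ and $\alpha_i<m-r$. Removing $c_i^{\alpha_i}$ leaves two sequences that have different first symbols and are congruent under $\sim_{r-i+2}$. So $\overline{c_i}\,\x^{(i+1)}$ is $(r-i+2)$-universal. This is impossible, since $\x^{(i+1)}$ has only $r-i$ arches. The same claim holds with $\x$ and $\y$ exchanged.

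As $\x\neq\y$ have equal length, their exponents differ at two or more indices. Taking the smaller exponent at every index gives a common subsequence of length at least $r+2(m-r)+(r-2)=2m-2$.\hfill$\square$

\end{document}
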